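# Multistage Investments Under Worst-Case Value-at-Risk: a Logarithmic Law for the Margin with Recourse

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the single-asset investment problem of Topcu, Calafiore and El Ghaoui in which two moments of the returns are known, the nominal exposure is bounded, and a profit level must be secured with given worst-case probability. We ask how much profit must be given up for this guarantee. For returns with constant positive mean and invertible ARMA dependence, and a unit transaction cost below one, this margin is of order $\sqrt n$ over $n$ periods in open loop. We show that affine recourse reduces it to order $\log n$, and we find the exact leading constant for both semidefinite approximations of the problem. We also prove, for any mean and nonsingular covariance, that affine recourse is optimal among all causal policies when risk is measured by worst-case conditional Value-at-Risk and costs are charged on the nominal plan.**

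## I. Introduction

Topcu, Calafiore and El Ghaoui [1] consider an investor who trades one asset for $n$ periods, knowing only the mean and covariance of the returns. In their second model, the investor maximizes a profit level that is reached with probability at least $1-\epsilon$ under every compatible distribution, less transaction costs. Positions are affine in past returns, and their nominal values are bounded. The optimal value is bracketed in [1] by two semidefinite programs. Neither the benefit of recourse in this model nor the loss from the affine restriction is quantified there.

This paper addresses both points. Suppose that returns have constant mean $m>0$, short memory and long-run variance $\sigma^2$. An open-loop investor gives up a margin of order $\sigma\sqrt n$, the usual square-root-of-time rule. With recourse, the margin in the upper program of [1] is

$$\frac{\sigma^2}{4\epsilon m}\log n+O(1)$$

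per unit of nominal exposure. This holds even for uncorrelated returns. The factor $4$ is the sharp constant in Hardy's inequality. In the lower program, $1/4$ is replaced by an explicit function of the product of $\epsilon$ and the cost rate. We also show that the upper program is exact over all causal policies, in the sense stated in the abstract.

Worst-case Value-at-Risk (V@R) for linear profits is treated in [2]. For quadratic profits it coincides with worst-case conditional Value-at-Risk (CV@R) [3]. Its dependence on the horizon is studied in [4] for fixed-mix portfolios. Affine portfolio recourse with variance as the risk measure is developed in [5]. Affine policies are known to be optimal for certain scalar minimax problems [6], for Wasserstein-robust linear-quadratic control [7], and for affine rewards with decomposable constraints and ambiguity [8]. These results do not cover the present problem, and to our knowledge the logarithmic law is new.

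Two ideas are borrowed. Spreading a deviation over the remaining periods also underlies logarithmic regret in online allocation [9]. Our Lemma 1 is an instance of chordal matrix completion [10], in the geometric form of [11].

## II. Problem setup

As in [1], the returns are $y=\hat y+Yx\in\mathbf R^n$, where $x\sim(0,I)$ has zero mean and unit covariance. We take $Y$ lower triangular and invertible, and write $e\doteq Yx$.

A policy $u$ is *causal* if $u_t$ is a Borel function of $x_1,\dots,x_{t-1}$. Its *nominal plan* is $\hat u\doteq u(0)$. It is *affine* if $u=\hat u+Ux$ with $U$ strictly lower triangular. We normalize the exposure bound of [1] to $|\hat u_t|\le1$. Profit and cost are

$$\mathcal P\doteq y^Tu,\qquad \mathcal C\doteq c\sum_{t=1}^{n+1}|u_t-g_tu_{t-1}|,$$

where $c\ge0$, $u_0$ is given, $u_{n+1}=0$, $g_t=1+\hat y_t$ and $g_{n+1}=g_n$. For affine policies, $\mathbf E\,\mathcal C$ lies between

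$$\mathcal C_{lb}\doteq c\sum_{t=1}^{n+1}|\hat u_t-g_t\hat u_{t-1}|
\quad\text{and}\quad
\mathcal C_{ub}\doteq c\sum_{t=1}^{n+1}\left\|\begin{bmatrix}U_t-g_tU_{t-1}\\ \hat u_t-g_t\hat u_{t-1}\end{bmatrix}\right\|.$$

Here $U_t^T$ is row $t$ of $U$, and $U_0=U_{n+1}=0$. Unmarked norms are Euclidean, spectral or $L^2$ norms.

Fix $\epsilon\in(0,1)$. The worst-case CV@R of the profit, with the sign convention that larger is better, is [12]

$$W(\mathcal P)\doteq\inf_{x\sim(0,I)}\ \sup_\beta\ \{\beta-\epsilon^{-1}\mathbf E(\beta-\mathcal P)_+\}.$$

Moment duality, recalled in the Appendix, gives

$$W(\mathcal P)=\sup\{\beta-\epsilon^{-1}\mathbf EF:\ F\ge0,\ F\ge\beta-\mathcal P\text{ on }\mathbf R^n\},\tag{1}$$

where $F$ ranges over *quadratics*, that is, polynomials of degree at most two.

Let $z=[x^T\ 1]^T$. If $F=z^TMz$, then $\mathbf EF=\mathbf{Tr}\,M$. For an affine policy, $\mathcal P=z^TGz$ with $G$ symmetric, and the constraints in (1) are the matrix inequalities of [1, Section V]. Thus $W(\mathcal P)$ is then the largest $\mu$ such that $\mathbf{Prob}\{\mathcal P<\mu\}\le\epsilon$ for all $x\sim(0,I)$. The three values in [1, Proposition 2] are

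$$J_{lb}\doteq\sup(W-\mathcal C_{ub})\ \le\ J_{ar}\doteq\sup(W-\mathbf E\,\mathcal C)\ \le\ J_{ub}\doteq\sup(W-\mathcal C_{lb}),$$

with suprema over affine policies satisfying $|\hat u_t|\le1$. The value $J_{ar}$ depends on the distribution used for the expected cost.

We use two consequences of (1). Let $\kappa\doteq\sqrt{(1-\epsilon)/\epsilon}$, so that $W(h^Tx)=-\kappa\|h\|$ by [2]. Adding $x^TQx$ to $F$ shows that, for $Q\succeq0$,

$$\mathcal P\ge a+h^Tx-x^TQx\quad\Longrightarrow\quad W(\mathcal P)\ge a-\kappa\|h\|-\epsilon^{-1}\mathbf{Tr}\,Q.\tag{2}$$

Next, call $Z$ a *tail matrix* if $0\preceq Z\preceq I_{n+1}$ and its last diagonal entry is $\epsilon$. Since $\mathbf{Tr}\,M\ge\mathbf{Tr}\,MZ$ for $M\succeq0$,

$$W(\mathcal P)\le\epsilon^{-1}\mathbf{Tr}\,GZ,\qquad W(\mathcal P)\le\epsilon^{-1}\sum_ip_i\mathcal P(x^{(i)}).\tag{3}$$

The first bound holds for affine policies. The second holds for all policies if $Z=\sum_ip_iz_iz_i^T$, with $p_i\ge0$ and $z_i=[x^{(i)T}\ 1]^T$.

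Section III compares affine and causal policies. Section IV determines the growth of $J_{ub}$, and Section V that of $J_{lb}$ and $J_{ar}$. Section VI gives an example and Section VII concludes. The lemmas are proved in the Appendix.

## III. Optimality of affine recourse

Consider the lines

$$L_t\doteq\{y:\ y_s=\hat y_s\text{ for }s<t,\ \ y_s=0\text{ for }s>t\},\qquad L\doteq L_1\cup\dots\cup L_n.$$

On $L_t$ the investor sees no deviation before choosing $u_t$, and later positions earn nothing. Hence every causal policy has profit $\hat u^Ty$ on $L$. The next lemma shows that these paths are the only obstruction to hedging a quadratic.

*Lemma 1:* If a quadratic $q(y)$ is nonnegative on $L$, then there is a strictly lower triangular $V$ such that $q(y)+y^TV(y-\hat y)\ge0$ for all $y\in\mathbf R^n$. $\triangleleft$

Let $(\beta,F)$ be feasible in (1) for a causal policy with plan $\hat u$, and regard $F$ as a function of $y$. Then $q=F-\beta+\hat u^Ty$ is nonnegative on $L$. Conversely, if $F\ge0$ everywhere and this $q$ is nonnegative on $L$, Lemma 1 shows that $(\beta,F)$ is feasible for the affine policy $\hat u+VYx$. This proves the following.

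*Proposition 1:* For every $\hat y$, invertible lower triangular $Y$ and plan $\hat u$, the supremum of $W(\mathcal P)$ over causal policies with plan $\hat u$ equals its supremum over affine policies with that plan. Both equal

$$\sup\{\beta-\epsilon^{-1}\mathbf EF:\ F\ge0\text{ on }\mathbf R^n,\ \ F\ge\beta-\hat u^Ty\text{ on }L\}.\tag{4}$$

In particular, $J_{ub}$ is the supremum of $W-\mathcal C_{lb}$ over all causal policies with $|\hat u_t|\le1$. $\triangleleft$

*Remark 1:* If $Y$ is diagonal, the correction $y^TVe$ in Lemma 1 has mean zero. It also vanishes on $L$, so in (4) it suffices to require $F\ge0$ on $L$. Write the restriction of $F$ to $L_t$ as $a_{t-1}+2b_ty_t+d_ty_t^2$. The coefficients are free apart from the relations $a_t=a_{t-1}+2b_t\hat y_t+d_t\hat y_t^2$, and $\mathbf EF=a_n+\sum_tY_{tt}^2d_t$. With $S_0=0$ and $S_t=S_{t-1}+\hat y_t\hat u_t$, the constraints become

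$$\begin{bmatrix}a_{t-1}&b_t\\ b_t&d_t\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}a_{t-1}+S_{t-1}-\beta&b_t+\hat u_t/2\\ b_t+\hat u_t/2&d_t\end{bmatrix}\succeq0,\qquad t=1,\dots,n.$$

For uncorrelated returns, the semidefinite program for $J_{ub}$ therefore reduces to a second order cone program with $O(n)$ variables.

## IV. The logarithmic law

From now on we make the following assumption.

*Assumption 1:* $0\le c<1$, $\hat y_t=m>0$, and $Y_{ts}=\psi_{t-s}$ for $s\le t$, where $\psi(\zeta)=\sum_{j\ge0}\psi_j\zeta^j$ has real coefficients and is analytic and nonzero in a neighborhood of the closed unit disk.

This covers all stable and invertible ARMA models started at rest. Put $g=1+m$ and $\sigma\doteq|\psi(1)|$. Constants $C$ and those in $O(\cdot)$ may depend on the fixed parameters, but not on $n$ or on time indices. If returns were certain, the best net profit would be $(1-c)mn+O(1)$. We call $(1-c)mn-J$ the *margin* of a value $J$.

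For $w\in\mathbf C^n$, extended by zeros, let $\|\Delta w\|^2\doteq\sum_{t\in\mathbf Z}|w_t-w_{t-1}|^2$. The Appendix shows that $\|Y\|\le C$ and

$$\|Y^Tw\|^2\le\sigma^2\|w\|^2+C\|\Delta w\|^2,\qquad \|Y^{-1}w\|^2\le\sigma^{-2}\|w\|^2+C\|\Delta w\|^2.\tag{5}$$

### A. A policy with logarithmic margin

We count time backwards, writing $u_{[r]}=u_{n+1-r}$ and $e_{[r]}=e_{n+1-r}$. Given an $n\times n$ matrix $K\succeq0$, consider the affine policy

$$u_{[r]}=1-\frac2m\sum_{j>r}K_{rj}e_{[j]}.\tag{6}$$

It has $\mathcal C_{lb}=cmn+O(1)$. With $h_j\doteq1-2\sum_{r<j}K_{rj}$, expansion gives

$$\mathcal P=mn+\sum_jh_je_{[j]}-\frac1m\sum_{r,j}K_{rj}e_{[r]}e_{[j]}+\frac1m\sum_rK_{rr}e_{[r]}^2.$$

Dropping the last sum and applying (2), we obtain

$$W(\mathcal P)\ge mn-\kappa\|Y\|\|h\|-\frac1{\epsilon m}\mathbf E\sum_{r,j}K_{rj}e_{[r]}e_{[j]}.\tag{7}$$

Choose $K=vv^T$ with $v_r=\sqrt r-\sqrt{r-1}$. Then $h_r=1-2v_r\sqrt{r-1}=v_r^2\le1/r$, so $\|h\|^2\le\pi^2/6$. By the Cauchy–Schwarz inequality, $v_r^2\le\frac14\log\frac r{r-1}$ for $r\ge2$. Hence $\|v\|^2\le1+\frac14\log n$. Since $v$ is positive and decreases from $1$, we also have $\|\Delta v\|^2\le2$. Now (5) and (7) give

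$$W(\mathcal P)\ge mn-\frac{\sigma^2}{4\epsilon m}\log n-O(1).\tag{8}$$

### B. A matching bound

Let $\mathbf 1_r$ be the indicator vector of the last $r$ periods, and put

$$x^{(r)}\doteq-mY^{-1}\mathbf 1_r,\qquad r=0,\dots,n.$$

In scenario $x^{(r)}$, the last $r$ returns vanish and all earlier returns equal $m$. Hardy's inequality tells us how much probability these scenarios can carry together.

*Lemma 2:* There is an $N_0$, independent of $n$, such that for all $N\ge N_0$ and $b\in\mathbf R^n$,

$$\frac1{1-\epsilon}\Big(\sum_{r=1}^nb_r\Big)^2+\Big\|\sum_{r=1}^nb_rx^{(r)}\Big\|^2\le\frac{4m^2}{\sigma^2}\sum_{r=1}^n(r+N)^2b_r^2.\qquad\triangleleft$$

For $\lambda>0$ define

$$p_r\doteq\frac{\lambda\sigma^2}{m^2(r+N)^2}\quad(1\le r\le n),\qquad \bar p\doteq\sum_{r=1}^np_r,\qquad p_0\doteq\epsilon-\bar p.\tag{9}$$

Since $\bar p\le\lambda\sigma^2/(m^2N)$, we can fix $N\ge N_0$ with $\bar p<(1-c)\epsilon$ for all $n$. Put $f_t\doteq\epsilon^{-1}\sum_{r=n+1-t}^np_r$, so that $f_t<1-c$. The scenarios have returns in $L$, and therefore

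$$\frac1\epsilon\sum_{r=0}^np_r\mathcal P(x^{(r)})=m\sum_t(1-f_t)\hat u_t,\qquad
m\sum_tf_t=\frac m\epsilon\sum_rrp_r=\frac{\lambda\sigma^2}{\epsilon m}\log n+O(1).\tag{10}$$

Take $\lambda=1/4$. Lemma 2 and the inequality $(b_0+B)^2\le b_0^2/\epsilon+B^2/(1-\epsilon)$ give

$$\Big\|\sum_{r=0}^nb_rz_r\Big\|^2\le\sum_{r=0}^n\frac{b_r^2}{p_r}.$$

The matrix with columns $\sqrt{p_r}z_r$ thus has norm at most one, so $\sum_rp_rz_rz_r^T$ is a tail matrix. Moreover,

$$\mathcal C_{lb}\ge c\sum_{t=1}^{n+1}(g\hat u_{t-1}-\hat u_t)=cgu_0+cm\sum_{t=1}^n\hat u_t.\tag{11}$$

By (3), (10) and (11), every causal policy with $|\hat u_t|\le1$ satisfies

$$W-\mathcal C_{lb}\le m\sum_t(1-c-f_t)-cgu_0.$$

Together with (8) and (10), this proves our main result.

*Proposition 2:* Under Assumption 1,

$$J_{ub}=(1-c)mn-\frac{\sigma^2}{4\epsilon m}\log n+O(1).$$

For the objective $W-\mathcal C_{lb}$, policy (6) with $K=vv^T$ is within $O(1)$ of the best causal policy with $|\hat u_t|\le1$. $\triangleleft$

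*Remark 2:* Let $x^*=-\kappa Y^T\mathbf 1_n/\|Y^T\mathbf 1_n\|$. This single scenario, with weight $\epsilon$, gives a tail matrix. Its returns are $m+O(n^{-1/2})$, and they sum to $mn-\kappa\sigma\sqrt n+O(1)$. By (3) and (11), the open-loop margin is $\kappa\sigma\sqrt n+O(1)$, attained by $\hat u=\mathbf 1_n$. The same scenario shows that $W\le mn-\kappa\sigma\sqrt n+O(1)$ whenever $|u_t|\le1$ on every path. The improvement therefore requires that realized positions may exceed the nominal bound, as they may in [1].

*Remark 3:* Proposition 1 fails if V@R replaces CV@R for non-affine policies. Hold one unit for $n-r$ periods, earning $S$, and then hold $2(m(n-r)-S)_+/(mr)$. The profit is at least $m(n-r)$ unless the last $r$ returns sum to less than $mr/2$. By Chebyshev's inequality, this has probability at most $\epsilon$ for a large fixed $r$. The V@R margin of this policy is bounded, because V@R ignores the size of the loss when the final bet fails.

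## V. Effect of the transaction cost bounds

The bound $\mathcal C_{ub}$ charges for the variance of each trade, and this changes the constant. Let $H(\omega)\doteq(\frac14+\omega^2)^{-1}$, the Fourier transform of $\exp(-|\tau|/2)$. For $\gamma>0$ define

$$\theta(\gamma)\doteq\max_{\lambda>0}\Big\{\lambda-\frac1{8\pi\gamma}\int_{\mathbf R}(\lambda H(\omega)-1)_+^2\,d\omega\Big\}.\tag{12}$$

The maximand is concave and continuously differentiable, equals $\lambda$ for $\lambda\le1/4$, and tends to $-\infty$. Hence $\theta(\gamma)>1/4$, and the maximizer satisfies $\lambda>1/4$. For this $\lambda$, put

$$\varphi\doteq\frac{(\lambda H-1)_+}{2\gamma},\qquad k(\tau)\doteq\frac1{2\pi}\int\varphi(\omega)\cos(\omega\tau)\,d\omega,\qquad K_{rj}\doteq\frac{k(\log(r/j))}{\sqrt{rj}}.\tag{13}$$

The first-order condition is $\frac1{2\pi}\int\varphi H=1$. Since $\lambda H=1+2\gamma\varphi$ wherever $\varphi>0$, it gives $\lambda=\frac1{2\pi}\int(\varphi+2\gamma\varphi^2)$. Consequently

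$$\theta(\gamma)=\frac1{2\pi}\int(\varphi+\gamma\varphi^2)=k(0)+\gamma\|k\|^2.\tag{14}$$

For $\lambda=(1+\delta)/4$ with small $\delta>0$, the integral in (12) is $\frac8{15}\delta^{5/2}(1+O(\delta))$. The maximizing $\delta$ tends to zero with $\gamma$, and maximizing $\delta/4-\delta^{5/2}/(15\pi\gamma)$ yields

$$\theta(\gamma)=\frac14+\frac3{20}\Big(\frac{3\pi\gamma}2\Big)^{2/3}(1+o(1)),\qquad\gamma\to0.\tag{15}$$

*Lemma 3:* For each fixed $\gamma>0$, the matrix $K$ in (13) is positive semidefinite, and policy (6) satisfies

$$W(\mathcal P)\ge mn-\frac{\sigma^2k(0)}{\epsilon m}\log n-O(\sqrt{\log n}),$$

$$\mathbf{var}(u_{[r]})\le\frac Cr,\qquad \mathbf{var}(u_{[r]}-gu_{[r+1]})\le\frac{2\sigma^2\|k\|^2}r+\frac C{r^{3/2}}\qquad(1\le r<n).\qquad\triangleleft$$

*Lemma 4:* If $c>0$, then $J_{lb}\le(1-c)mn-\big(\theta(c\epsilon)-o(1)\big)\frac{\sigma^2}{\epsilon m}\log n$. $\triangleleft$

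For the policy in Lemma 3, each intermediate trade has the form $-m+D_r$, with $D_r$ linear in $x$. The first and last trades contribute $O(1)$ to the cost. Since $\sqrt{m^2+s}\le m+s/(2m)$,

$$\mathcal C_{ub}\le cmn+\frac{c\sigma^2\|k\|^2}m\log n+O(1).$$

With $\gamma=c\epsilon$, identity (14) shows that this policy attains the bound in Lemma 4.

Suppose instead that the expected cost is computed for independent $x_t$ with uniformly bounded fourth moments. Then $\mathbf ED_r^4\le C(\mathbf ED_r^2)^2\le C/r^2$, so

$$\mathbf E|D_r-m|=m+2\mathbf E(D_r-m)_+\le m+2m^{-3}\mathbf ED_r^4\le m+C/r^2.$$

Thus $\mathbf E\,\mathcal C\le cmn+O(1)$ for every fixed $\gamma$. By (14) and (15), a small $\gamma$ makes $k(0)$ smaller than any given number above $1/4$. Since $J_{ar}\le J_{ub}$, we have proved the following.

*Proposition 3:* Under Assumption 1, with $c>0$,

$$J_{lb}=(1-c)mn-\big(\theta(c\epsilon)+o(1)\big)\frac{\sigma^2}{\epsilon m}\log n.$$

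If the expected cost is computed for independent innovations with uniformly bounded fourth moments, then

$$J_{ar}=(1-c)mn-\Big(\frac14+o(1)\Big)\frac{\sigma^2}{\epsilon m}\log n.\qquad\triangleleft$$

For such innovations, the upper program of [1] has the correct constant. The lower program overstates it by an amount of order $(c\epsilon)^{2/3}$ for small $c\epsilon$.

*Remark 4:* The margin of $J_{lb}$ remains of order $\log n$ under the stronger constraint $\mathbf Eu_t^2\le1$. In Lemma 3, let $\mathbf{var}(u_{[r]})\le C_1/r$. Replace $u_{[r]}$ by $u_{[r]}-C_1/r$ for $r\ge C_1$, and by zero otherwise. The new policy meets the constraint. The $L^2$ norms of the changes sum to $O(\log n)$, so $W$ and $\mathcal C_{ub}$ change by $O(\log n)$.

## VI. Example

Take $Y=\sigma I$, $m=\sigma/2$, $\epsilon=0.05$ and $c=0$. For $n\ge76$ the optimal open-loop margin is $\sigma\sqrt{19n}$. By (7), the policy of Section IV has margin at most $\sigma(45.6+10\log n)$. In units of $\sigma$:

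| $n$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|
| Open loop | 44 | 138 | 436 | 1378 |
| Explicit policy, upper bound | 92 | 115 | 138 | 161 |

The logarithmic law is a long-horizon effect. At short horizons no policy helps: if $nm^2/\sigma^2\le\kappa^2$, the path $y=0$ can carry probability $\epsilon$, and (3) gives $W\le0$.

## VII. Conclusions

For constant positive drift and short memory, recourse reduces the worst-case V@R margin in the model of [1] from order $\sqrt n$ to order $\log n$. The dependence between returns enters the leading term only through the long-run variance. The margin in the upper program is forced by paths on which returns cease at an unknown date. Under worst-case CV@R with nominal costs, no causal policy improves on affine recourse. If the expected cost is itself maximized over all $x\sim(0,I)$, the normalized margin lies asymptotically between $1/4$ and $\theta(c\epsilon)$, and we have not determined it exactly.

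## Appendix

**Preliminaries.** We use two classical results.

1) Moment duality [13]: for Borel $f\ge0$, $\sup_{x\sim(0,I)}\mathbf Ef$ is the infimum of $\mathbf EF$ over quadratics $F\ge f$.

2) Hardy's inequality in dual form [14, Theorem 331]: for finitely supported real sequences,

$$\sum_{j\ge1}\Big(\sum_{i\ge j}a_i\Big)^2\le4\sum_{i\ge1}i^2a_i^2.\tag{16}$$

Formula (1) follows from 1) after exchanging the infimum and supremum in the definition of $W$. If $\mathbf E(-\mathcal P)_+=\infty$ for some distribution, both orders give $-\infty$. Otherwise the expression is affine in the distribution, and it is concave and continuous in $\beta$ with compact superlevel sets. The minimax theorem on finite mixtures, followed by the finite intersection property, justifies the exchange.

Under Assumption 1, $Y$ and $Y^{-1}$ are truncated convolutions with the coefficients of $\psi$ and $1/\psi$, which decay exponentially. In particular, $\|Y\|\le C$. The functions $|\psi(\exp i\omega)|^{\pm2}$ are smooth and even, hence at most $\sigma^{\pm2}+C|1-\exp i\omega|^2$. Parseval's identity gives (5). The partial sums of the coefficients of $1/\psi$ converge exponentially, so

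$$x^{(r)}=-\frac m{\psi(1)}(\mathbf 1_r+\nu_r),\qquad\|\nu_r\|_1\le C.\tag{17}$$

**Proof of Lemma 1.** Let $\xi_t=(\hat y_1,\dots,\hat y_t,0,\dots,0)$, with $\xi_0=0$. The line $L_t$ contains $\xi_{t-1}$ and $\xi_t$. On $L_t$ write $q=q(\xi_{t-1})+2b_ty_t+d_ty_t^2$. Nonnegativity gives $d_t\ge0$ and $b_t^2\le q(\xi_{t-1})d_t$.

We construct $T(y)=w_0+\sum_ty_tw_t$, with $w_t\in\mathbf R^2$, such that $\|T\|^2=q$ on $L$. Choose $\|w_0\|^2=q(0)$. Suppose $w_0,\dots,w_{t-1}$ have been chosen with $\|T(\xi_{t-1})\|^2=q(\xi_{t-1})$. The inequalities above allow us to choose $w_t$ with $\|w_t\|^2=d_t$ and $w_t^TT(\xi_{t-1})=b_t$. Then $\|T\|^2=q$ on $L_t$, and in particular at $\xi_t$. This completes the induction.

The quadratic $q_0=\|T\|^2-q$ vanishes on $L$, which contains $0$. Grouping monomials by their largest index, write

$$q_0=\sum_ty_t\big(s_ty_t+l_t(y_1,\dots,y_{t-1})\big),$$

with $l_t$ affine. Restriction to $L_t$ shows that $s_t=0$ and $l_t(\hat y_1,\dots,\hat y_{t-1})=0$. Hence $q_0=y^TV(y-\hat y)$ with $V$ strictly lower triangular, and $q+q_0=\|T\|^2\ge0$. □

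**Proof of Lemma 2.** Put $B_j=\sum_{r\ge j}b_r$. The vector $w=\sum_rb_r\mathbf 1_r$ has entries $B_n,\dots,B_1$, and $\|\Delta w\|^2=B_1^2+\sum_rb_r^2$. By (5), there is an integer $N_1\ge1$, independent of $n$, such that the left side in the lemma is at most

$$\frac{m^2}{\sigma^2}\Big(N_1B_1^2+\sum_jB_j^2+N_1\sum_rb_r^2\Big).$$

Apply (16) to the sequence $b$ preceded by $N_1$ zeros. This bounds the first two terms in the parentheses by $4\sum_r(r+N_1)^2b_r^2$. Thus $N_0=2N_1$ suffices. □

**Proof of Lemma 3.** Let $v_\omega$ have entries $r^{-1/2+i\omega}$. Then $K=\frac1{2\pi}\int\varphi(\omega)v_\omega v_\omega^*\,d\omega\succeq0$. On the compact support of $\varphi$ we have $\|v_\omega\|^2\le1+\log n$ and $\|\Delta v_\omega\|\le C$. By (5), the expectation in (7) is at most $\sigma^2k(0)\log n+C$.

Both $\varphi$ and $\omega\varphi$ are Lipschitz with compact support, so $|k(\tau)|+|k'(\tau)|\le C/(1+|\tau|)$. Extend $K_{rj}$ by (13) to real $r,j>0$. Then

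$$|K_{rj}|+r|\partial_rK_{rj}|+j|\partial_jK_{rj}|\le\frac C{\sqrt{rj}\,(1+|\log(r/j)|)}.\tag{18}$$

The substitution $r=j\exp(-\tau)$ gives

$$2\int_0^jK_{rj}\,dr=\int_{\mathbf R}k(\tau)\exp(-|\tau|/2)\,d\tau=\frac1{2\pi}\int\varphi H=1.$$

By (18), replacing the first integral by the sum over $1\le r<j$ causes an error $O(j^{-1/2})$. Hence $|h_j|\le Cj^{-1/2}$ and $\|h\|=O(\sqrt{\log n})$. The bound on $W$ follows from (7).

Write $u_{[r]}=1-\frac2m\ell_r^Te$. In backward indexing, $\ell_r$ has entries $K_{rj}$ for $r<j\le n$ and zeros elsewhere. Comparison with an integral, using (18), gives

$$\|\ell_r\|^2\le\frac1r\int_r^\infty k(\log(j/r))^2\frac{dj}j+\frac C{r^2}=\frac{\|k\|^2}{2r}+\frac C{r^2}.$$

Also $\|\Delta\ell_r\|^2+\|\ell_r-\ell_{r+1}\|^2\le C/r^2$. Indeed, the boundary entries $K_{r,r+1}$ and $K_{rn}$ are $O(1/r)$, and by (18) the other squared differences sum to $O(r^{-3})$. Thus (5) yields

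$$\|Y^T\ell_r\|^2\le\frac{\sigma^2\|k\|^2}{2r}+\frac C{r^2},$$

which bounds $\mathbf{var}(u_{[r]})$. Finally, $\ell_r-g\ell_{r+1}=-m\ell_r+g(\ell_r-\ell_{r+1})$. The trade therefore has standard deviation at most $2\|Y^T\ell_r\|+C/r$, and squaring gives the last claim. □

**Proof of Lemma 4.** Let $\gamma=c\epsilon$, let $\lambda>1/4$ be the maximizer in (12), and fix $\eta\in(0,1)$. We use the weights (9), with $N$ large depending on $\eta$ but not on $n$. Since $\lambda>1/4$, these weights need not define a tail matrix. We remove the excess spectrally, and show that the cost term limits what a policy can gain from its removal.

*1) The tail matrix.* Put

$$A=\sum_{r=1}^np_rx^{(r)}x^{(r)T},\qquad\bar x=\sum_{r=1}^np_rx^{(r)},\qquad R=(A-(1-\eta)I)_+,$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. Lemma 2 gives $\|A\|\le4\lambda$, so

$$\frac{1-\eta}{4\lambda}A\preceq A-R\preceq(1-\eta)I,\qquad R^2\preceq A^2\preceq4\lambda A.$$

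The Cauchy–Schwarz inequality gives $\bar x\bar x^T\preceq\bar pA$. Take $N$ so large that $4\lambda\bar p\le\min\{\epsilon(1-\eta),\eta(1-\epsilon)\}$. Schur complements then show that

$$Z=\begin{bmatrix}A-R&\bar x\\ \bar x^T&\epsilon\end{bmatrix}=\sum_{r=0}^np_rz_rz_r^T-\begin{bmatrix}R&0\\0&0\end{bmatrix}$$

is a tail matrix. Let $\rho_t^T$ be row $t$ of the strictly lower triangular part of $YR$. The quadratic part of $\mathcal P$ is $x^TY^TUx$, so (3) and (10) give

$$W(\mathcal P)\le m\sum_t(1-f_t)\hat u_t-\frac1\epsilon\sum_t\rho_t^TU_t.\tag{19}$$

*2) The size of $R$.* The nonzero eigenvalues of $A$ are those of the Gram matrix of the vectors $\sqrt{p_r}x^{(r)}$. By (17), its entries are

$$\frac{\lambda(\min(r,j)+O(1))}{(r+N)(j+N)}=\frac\lambda{\max(r,j)}+O\Big(\frac1{rj}\Big).$$

View this matrix as a step kernel on $[1,n+1]^2$. It is within Hilbert–Schmidt distance $O(1)$ of the kernel $\lambda/\max(r,j)$. The unitary change of variable induced by $\tau=\log r$ turns the latter into the operator $X$ with kernel $\lambda\exp(-|\tau-\tau'|/2)$ on $[0,\log(n+1)]$.

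We bound the spectrum of $X$ by Berezin's argument [15]. Let $\Phi(s)=(s-1+\eta)_+^2$, and let $\phi_i$ be orthonormal eigenfunctions of $X$. The eigenvalues are $\mu_i=\frac1{2\pi}\int\lambda H|\hat\phi_i|^2$, where $\hat\phi_i$ is the Fourier transform. Jensen's inequality and Bessel's inequality $\sum_i|\hat\phi_i(\omega)|^2\le\log(n+1)$ give

$$\sum_i\Phi(\mu_i)\le I_\eta\log(n+1),\qquad I_\eta\doteq\frac1{2\pi}\int\Phi(\lambda H).$$

The square root of the left side is the Hilbert–Schmidt distance from $X$ to the self-adjoint Hilbert–Schmidt operators bounded above by $(1-\eta)I$. It is therefore $1$-Lipschitz in $X$. Hence $\|R\|_F\le\sqrt{I_\eta\log n}+O(1)$.

*3) The size of $\rho_t$.* Let $Y_t^T$ be row $t$ of $Y$. Since $Y_t^Tx^{(r)}\in\{0,-m\}$,

$$\|\rho_t\|^2\le Y_t^TR^2Y_t\le4\lambda Y_t^TAY_t\le4\lambda m^2\bar p.\tag{20}$$

By (17), $(Y-\psi(1)I)x^{(r)}=m\nu_r$ and $\|x^{(r)}\|\le C\sqrt r$. Therefore

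$$\|(Y-\psi(1)I)R\|_F\le\|(Y-\psi(1)I)A\|_F\le C\sum_rp_r\sqrt r=O(1).$$

The strictly lower triangular part of the symmetric matrix $R$ has squared Frobenius norm at most $\|R\|_F^2/2$. It follows that

$$\sum_t\|\rho_t\|^2\le\frac{\sigma^2}2I_\eta\log n+O(\sqrt{\log n}).\tag{21}$$

*4) The cost.* Define $\alpha_1=0$ and $\alpha_{t+1}=(\alpha_t+\rho_t/\gamma)/g$. Since $\sum_{j\ge1}g^{-j}=1/m$, Young's convolution inequality gives

$$\max_t\|\alpha_t\|\le\frac{\max_t\|\rho_t\|}{\gamma m},\qquad\sum_t\|\alpha_t\|^2\le\frac{\sum_t\|\rho_t\|^2}{\gamma^2m^2}.\tag{22}$$

By (20), for large $N$ the $\alpha_t$ are uniformly small. We may thus assume that $\delta_t\doteq1-\sqrt{1-\|\alpha_t\|^2}$ is defined and satisfies

$$\delta_t\le\frac{1+\eta}2\|\alpha_t\|^2,\qquad mf_t+c\delta_t\le(1-c)m.$$

Bound the $t$-th norm in $\mathcal C_{ub}$ from below by its inner product with the unit vector $(\alpha_t,\delta_t-1)$. Summation by parts gives

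$$\mathcal C_{ub}\ge-\frac1\epsilon\sum_{t=1}^n\rho_t^TU_t+cgu_0+c\sum_{t=1}^n(m+\delta_t-g\delta_{t+1})\hat u_t.$$

When we subtract this from (19), the terms in $U$ cancel. The coefficient of $\hat u_t$ is $(1-c)m-mf_t-c\delta_t+cg\delta_{t+1}$, which is nonnegative. Since $\hat u_t\le1$,

$$J_{lb}\le(1-c)mn-m\sum_tf_t+cm\sum_t\delta_t+O(1).$$

Inserting (10), (21) and (22), we obtain

$$J_{lb}\le(1-c)mn-\Big(\lambda-\frac{(1+\eta)I_\eta}{4\gamma}\Big)\frac{\sigma^2}{\epsilon m}\log n+O(\sqrt{\log n}).$$

As $\eta\to0$, the expression in parentheses tends to $\theta(\gamma)$. □
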